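# SHORT PROOFS FOR THE ZHOU–DENG LOW-DIMENSIONAL SDP RELAXATION OF NONCONVEX QUADRATIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For quadratic programs with convex quadratic constraints, Zhou and Deng introduced a semidefinite programming (SDP) relaxation whose matrix variable has order $r$, the number of negative eigenvalues of the objective. They showed that it is as tight as a two-block mixed SOCP-SDP relaxation and, under a simultaneous diagonalization hypothesis, as tight as the classical SDP relaxation. We derive both theorems from a single step, which erases all but one block of a slack matrix. As in the original proof, the second theorem requires the objective to be split along the diagonalizing basis, and a two-variable example shows that it fails for the spectral splitting. For nonempty bounded feasible regions, we also replace the volume argument for their branch-and-bound algorithm by a shorter count of tree depth, which gives a slightly sharper iteration bound.

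## 1. Introduction

We consider the problem

$$
\begin{aligned}
\min\quad & f(x)=x^TPx+p^Tx,\\
\text{s.t.}\quad & x^TQ_ix+q_i^Tx-c_i\le 0,\qquad i=1,\dots,m,
\end{aligned}
\tag{QCQP}
$$

where $x\in\mathbb R^n$, each $Q_i$ is positive semidefinite, and the symmetric matrix $P$ has $r\ge1$ negative eigenvalues. The classical SDP relaxation uses a matrix variable of order $n$. Burer et al. [2] obtained cheaper relaxations by combining smaller semidefinite blocks with second-order cone programming (SOCP) constraints. Zhou and Deng [11] kept a single block of order $r$. Their main results compare this relaxation with a two-block mixed relaxation [11, Theorem 2.3] and with the classical one [11, Theorem 2.4], and bound the iterations of a branch-and-bound algorithm built on it [11, Theorem 3.3].

Several related equivalences are known. For simultaneously diagonalizable data, Locatelli [7, Theorem 2.1] and Wang and Kılınç-Karzan [10, Proposition 1] showed that the classical relaxation agrees with the SOCP relaxation of Ben-Tal and den Hertog [1]. For block-diagonal data, it separates into blocks by matrix completion [4]; see Kojima et al. [6, Section 2]. Cory-Wright and Pauphilet [3, Theorem 3] gave a direct proof of such a separation, using a completion whose slack matrix $X-xx^T$ is block diagonal. This is the argument closest to ours. To reach the relaxation of [11] from it, one must still remove the convex block. The proofs in [11] treat the two comparisons separately, each by transferring feasible points in both directions.

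We take the slack matrix itself as the variable. The small relaxation then becomes a restriction of the larger ones, and both comparisons follow from the three-sentence proof of Lemma 2.2. No completion has to be built or checked, and no pair of transfers is needed. The slack substitution is standard, and the one inequality we use also appears in the proof of [11, Theorem 2.3]. Our contribution is the arrangement that makes this inequality the whole argument. No result of the cited papers is assumed.

One point of interpretation matters. The relaxation depends on a splitting $P=P_1-P_2$. It is introduced in [11] with the spectral splitting, but the proof of [11, Theorem 2.4] uses the splitting determined by the diagonalizing basis in its hypothesis. We state this choice explicitly, and Example 1 shows that the theorem is false without it.

Section 2 sets up the relaxation and proves the comparison theorems. Section 3 treats the algorithm, and Section 4 concludes.

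We write $A\oplus B$ for the block-diagonal matrix with blocks $A$ and $B$, and $A\bullet B=\operatorname{trace}(A^TB)$. Recall that $A\bullet B\ge0$ when $A,B\succeq0$. Optimal values are infima in $[-\infty,+\infty]$. It is convenient to set $Q_0=P$, $q_0=p$ and $c_0=0$.

## 2. The low-dimensional relaxation and its comparisons

The classical relaxation is

$$
\min\{P\bullet X+p^Tx:\ Q_i\bullet X+q_i^Tx-c_i\le0\ \ (i=1,\dots,m),\ \ X\succeq xx^T\}.
\tag{SDP}
$$

The coordinates for the smaller relaxation come from a classical fact [9], whose proof we include.

**Lemma 2.1.** *Let $A$ be symmetric and $Q\succeq0$. If $A+\eta Q$ is positive or negative semidefinite for some $\eta\in\mathbb R$, then $F^TAF$ and $F^TQF$ are both diagonal for some nonsingular $F$.*

*Proof.* Choose the sign in $S=Q\pm(A+\eta Q)$ so that $S\succeq Q$, and choose a nonsingular $T$ with $T^TST=I_k\oplus0$. Since $0\preceq Q\preceq S$, we have $T^TQT=C\oplus0$ with $C$ of order $k$. If the orthogonal matrix $O$ diagonalizes $C$, then $F=T(O\oplus I)$ diagonalizes $S$ and $Q$, and hence their linear combination $A$. □

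We now recall the construction of [11]. Fix a splitting $P=P_1-P_2$ with $P_1,P_2\succeq0$ and $\operatorname{rank}P_2=r$. The *spectral splitting*, which separates the eigenvalues of $P$ by sign, is one example. Fix also a nonsingular $F$, available by Lemma 2.1, such that $F^TQ_1F$ is diagonal and

$$
F^TP_2F=\Lambda\oplus0,\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)\succ0 .
$$

Write $x=Fy$ and $y=(w,v)\in\mathbb R^r\times\mathbb R^{n-r}$. For $i=0,\dots,m$, put

$$
M_i=F^TQ_iF,\qquad \ell_i(y)=q_i^TFy-c_i,\qquad g_i(y)=y^TM_iy+\ell_i(y).
$$

Thus (QCQP) asks to minimize $g_0$ subject to $g_1,\dots,g_m\le0$.

Set $D_0=-\Lambda$. For $i\ge1$, factor $M_i=LL^T$, and let $L_1$ and $L_2$ consist of the first $r$ and the last $n-r$ rows of $L$. With $\Pi$ the orthogonal projector onto the row space of $L_2$, set

$$
D_i=L_1(I-\Pi)L_1^T\succeq0 .
$$

This is the rule that [11] takes from [2]. If $M_i$ is block diagonal with respect to $(w,v)$, then $L_1L_2^T=0$, so $L_1\Pi=0$ and $D_i$ is the leading block of $M_i$.

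Each problem below is specified by functions indexed by $i=0,\dots,m$. The function with $i=0$ is minimized, and the others are required to be nonpositive. In this notation, the relaxation of Zhou and Deng is

$$
D_i\bullet W+y^T(M_i-D_i\oplus0)\,y+\ell_i(y),\qquad W\succeq ww^T.
\tag{LowSDP}
$$

In terms of the slack $Z_1=W-ww^T$, it reads

$$
g_i(y)+D_i\bullet Z_1,\qquad Z_1\succeq0. \tag{1}
$$

The next lemma contains the entire comparison argument.

**Lemma 2.2.** *Let $H_0,\dots,H_m\succeq0$ have order $n-r$. Then the problem*

$$
g_i(y)+(D_i\oplus H_i)\bullet Z,\qquad Z\succeq0, \tag{2}
$$

*has the same optimal value as (LowSDP), whether or not $Z$ is required to be block diagonal.*

*Proof.* Problem (1) is problem (2) restricted to matrices $Z=Z_1\oplus0$. Replacing any $Z\succeq0$, with diagonal blocks $Z_1$ and $Z_2$, by $Z_1\oplus0$ lowers the $i$-th function by $H_i\bullet Z_2\ge0$. So the restriction loses nothing. □

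### 2.1. Relation to the mixed SOCP-SDP relaxation

The two-block relaxation considered in [11] is

$$
D_i\bullet W+H_i\bullet V+y^T(M_i-D_i\oplus H_i)\,y+\ell_i(y),\qquad W\succeq ww^T,\quad V\succeq vv^T.
\tag{SOCP-SDP}
$$

There the matrices $H_i\succeq0$ are chosen so that the remaining quadratic terms are convex. We need only their semidefiniteness.

**Theorem 2.3.** *For any $H_0,\dots,H_m\succeq0$, the optimal values of (SOCP-SDP) and (LowSDP) are equal.*

*Proof.* (SOCP-SDP) is (2) with $Z=(W-ww^T)\oplus(V-vv^T)$. Apply Lemma 2.2. □

### 2.2. Relation to the classical SDP relaxation

Suppose that $F$ diagonalizes both $P$ and $Q_1$. By Sylvester's law of inertia, $F^TPF$ has exactly $r$ negative diagonal entries. As in the proof in [11], we take them to be the first $r$, so that

$$
F^TPF=(-\Lambda)\oplus H_0,\qquad \Lambda\succ0,\quad H_0\succeq0 . \tag{3}
$$

The splitting *adapted to $F$* is

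$$
P_2=F^{-T}(\Lambda\oplus0)F^{-1},\qquad P_1=F^{-T}(0\oplus H_0)F^{-1}.
$$

When $Q_1=I$ and $F$ is an orthogonal matrix of eigenvectors of $P$, this is the spectral splitting.

**Theorem 2.4.** *Assume one of the following.*

*(i) A nonsingular $F$ diagonalizes $P$ and $Q_1$, with the ordering (3), and each $F^TQ_iF$, $i\ge2$, is block diagonal with blocks of orders $r$ and $n-r$.*

*(ii) $P+\eta Q_1$ is positive or negative semidefinite for some $\eta\in\mathbb R$, and $Q_2=\dots=Q_m=0$.*

*In case (ii), a matrix $F$ as in (i) exists. For every such $F$, the relaxation (LowSDP) built from $F$ and its adapted splitting has the same optimal value as (SDP).*

*Proof.* In case (ii), Lemma 2.1 supplies $F$, after a permutation of columns. Under (i), every $M_i$ equals $D_i\oplus H_i$ with $H_i\succeq0$. For $i=0$ this is (3), and for $i\ge1$ it holds because $M_i\succeq0$ is block diagonal. Hence the substitution $x=Fy$, $X=xx^T+FZF^T$ turns (SDP) into (2). Apply Lemma 2.2. □

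**Remark 1.** These proofs use no boundedness, interior point or attainment of optima. The replacement in Lemma 2.2 also leaves $y$ and $W=ww^T+Z_1$ unchanged. Both theorems therefore remain true when the same arbitrary constraints on $(y,W)$ are added to the problems being compared. This includes the cuts used at every node in Section 3.

**Example 1.** The adapted splitting in Theorem 2.4 cannot be replaced by the spectral one. Take $m=1$, $p=q_1=0$, $c_1=1$ and

$$
P=\begin{bmatrix}-1&0\\0&1\end{bmatrix},\qquad Q_1=\begin{bmatrix}2&1\\1&1\end{bmatrix}.
$$

The feasible region is an ellipse. Since $P+\frac23Q_1\succ0$, condition (ii) holds, and every feasible point of (SDP) satisfies

$$
P\bullet X\ge-\tfrac23\,Q_1\bullet X\ge-\tfrac23 .
$$

The spectral splitting has $P_2=\operatorname{diag}(1,0)$. Up to scaling, the coordinates that diagonalize $P_2$ and $Q_1$ are $w=x_1$ and $v=x_1+x_2$. Then (LowSDP) is

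$$
\min\{(v-w)^2-W:\ W+v^2\le1,\ W\ge w^2\},
$$

whose value is $-1$, attained only at $w=v=0$, $W=1$.

With the adapted splitting, the exactness result [11, Proposition 2.5] also has a direct proof. It uses the familiar trust-region device of moving along an extremal eigenvector; see, for example, [5].

**Proposition 2.5.** *Let $m=1$, and let the feasible region be nonempty and bounded. Then condition (ii) holds, and (LowSDP) with an adapted splitting has the same optimal value as (QCQP).*

*Proof.* A nonzero vector in $\ker Q_1$, taken with a suitable sign, would give a feasible ray. Hence $Q_1\succ0$, condition (ii) holds, and $M_1=\operatorname{diag}(\mu_1,\dots,\mu_n)\succ0$. Choose $j\le r$ to maximize $\theta=\lambda_j/\mu_j$, so that $D_0+\theta D_1\succeq0$. Every feasible point of (1) then satisfies $g_1(y)\le0$ and

$$
g_0(y)+D_0\bullet Z_1\ \ge\ g_0(y)-\theta D_1\bullet Z_1\ \ge\ g_0(y)+\theta g_1(y).
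$$

The last expression is affine in $y_j$. Move $y_j$ in a direction in which it does not increase, until $g_1=0$. This gives a feasible point of (QCQP) whose value is at most $g_0(y)+D_0\bullet Z_1$. The reverse inequality between the optimal values follows by taking $Z_1=0$. □

## 3. The spatial branch-and-bound algorithm

In this section the splitting is arbitrary, and the feasible region is nonempty and bounded. Let $V_{\rm opt}$ be the optimal value of (QCQP). Let $[l^0,u^0]\subset\mathbb R^r$ be the smallest box containing the $w$-parts of all feasible points, and put $\Delta_j=u_j^0-l_j^0$.

For a box $[l,u]$, the *node problem* is (LowSDP) with the cuts $W_{jj}\le(l_j+u_j)w_j-l_ju_j$. In slack form, these are

$$
(Z_1)_{jj}\le(w_j-l_j)(u_j-w_j),\qquad j=1,\dots,r. \tag{4}
$$

Since $D_i\succeq0$ for $i\ge1$, every feasible point of a node problem yields a feasible point $Fy$ of (QCQP). Together with (4), this shows that the node's feasible set is compact. When it is nonempty, we call the minimum $\beta$ the *bound* of the node. The algorithm of [11], with tolerance $\epsilon>0$, is as follows.

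**Algorithm 1.**

1. Solve the node problem for $[l^0,u^0]$ and place this node in a list. From its solution, set $x^*=Fy$ and $U^*=f(x^*)$.
2. If the list is empty, stop. Otherwise remove a node with least bound $\beta$, and stop if $U^*-\beta\le\epsilon$.
3. Choose $j$ to maximize $\lambda_j(Z_1)_{jj}$ at that node's solution, and halve the $j$-th edge of its box. Solve each feasible child, update $(x^*,U^*)$ if its solution is better, and add it to the list if its bound is below $U^*-\epsilon$. Return to Step 2.

An *iteration* is one execution of Step 2. Estimate (5) below is the usual secant error bound, also used in [11, Lemma 3.2]. The simplification lies in counting by depth instead of by volume. For related complexity estimates, see Luo et al. [8].

**Theorem 3.1.** *Let the feasible region be nonempty and bounded, and let $\epsilon>0$. Algorithm 1 stops after at most*

$$
N=\prod_{j=1}^r\max\Big\{1,\ \Delta_j\sqrt{r\lambda_j/\epsilon}\Big\}
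$$

*iterations. It returns a feasible $x^*$ with $V_{\rm opt}\le f(x^*)=U^*\le V_{\rm opt}+\epsilon$.*

*Proof.* If a node is split along edge $j$, then the choice of $j$ and (4) give

$$
\epsilon<U^*-\beta\le g_0(y)-\beta=\sum_{k=1}^r\lambda_k(Z_1)_{kk}\le \frac{r\lambda_j(u_j-l_j)^2}{4}. \tag{5}
$$

Suppose a path from the root halves edge $j$ exactly $d_j\ge1$ times. At the last of these halvings, $u_j-l_j=2^{1-d_j}\Delta_j$, so (5) yields $2^{d_j}<\Delta_j\sqrt{r\lambda_j/\epsilon}$. Multiplying over $j$ shows that the height $d$ of the tree satisfies $2^d\le N$. A binary tree of height $d$ has at most $2^d-1$ internal nodes, and every iteration except the last splits one node. Thus there are at most $N$ iterations.

At termination, every feasible leaf has bound at least $U^*-\epsilon$. Indeed, either it was rejected in Step 3, after which $U^*$ did not increase, or its bound is at least the one that passed the test in Step 2. The leaves cover $[l^0,u^0]$, so a minimizer of (QCQP), with $Z_1=0$, is feasible for one of them. Therefore $V_{\rm opt}\ge U^*-\epsilon$. Finally, $U^*\ge V_{\rm opt}$ because $x^*$ is feasible. □

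**Remark 2.** Let $\lambda_{\max}=\max_j\lambda_j$, and suppose all $\Delta_j>0$. Then

$$
N\le\prod_{j=1}^r\Big\lceil\Delta_j\sqrt{r\lambda_{\max}/\epsilon}\,\Big\rceil ,
$$

and the right-hand side is the bound that the volume argument of [11, Theorem 3.3] yields. For $\epsilon\le1/r$, it is in turn at most $\prod_j\lceil\Delta_j\sqrt{\lambda_{\max}}/\epsilon\rceil$. This last expression is not a valid bound for all $\epsilon$. Multiplying $f$, its splitting and $\epsilon$ by a large constant leaves the run unchanged but makes the expression equal to $1$, whereas Example 1 with $\epsilon<1$ needs more than one iteration.

## 4. Conclusion

In slack variables, (LowSDP) is a restriction of (SOCP-SDP). Under the hypotheses of Theorem 2.4, and with the adapted splitting, it is also a restriction of (SDP). Erasing the unused part of the slack matrix increases neither the objective nor any constraint function, which proves both comparison theorems at once. For nonempty bounded feasible regions, the iteration bound follows from limiting how often each edge can be halved along one path of the search tree.

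## REFERENCES

[1] A. Ben-Tal and D. den Hertog, Hidden conic quadratic representation of some nonconvex quadratic optimization problems, *Mathematical Programming*, 143 (2014), 1–29.

[2] S. Burer, S. Kim and M. Kojima, Faster, but weaker, relaxations for quadratically constrained quadratic programs, *Computational Optimization and Applications*, 59 (2014), 27–45.

[3] R. Cory-Wright and J. Pauphilet, Compact lifted relaxations for low-rank optimization, arXiv:2603.20228 (2026).

[4] M. Fukuda, M. Kojima, K. Murota and K. Nakata, Exploiting sparsity in semidefinite programming via matrix completion I: General framework, *SIAM Journal on Optimization*, 11 (2001), 647–674.

[5] N. Ho-Nguyen and F. Kılınç-Karzan, A second-order cone based approach for solving the trust-region subproblem and its variants, *SIAM Journal on Optimization*, 27 (2017), 1485–1512.

[6] M. Kojima, S. Kim and N. Arima, Separable QCQPs and their exact SDP relaxations, arXiv:2604.02968 (2026).

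[7] M. Locatelli, KKT-based primal-dual exactness conditions for the Shor relaxation, arXiv:2011.05033 (2020).

[8] H. Luo, X. Bai, G. Lim and J. Peng, New global algorithms for quadratic programming with a few negative eigenvalues based on alternative direction method and convex relaxation, *Mathematical Programming Computation*, 11 (2019), 119–171.

[9] R. W. Newcomb, On the simultaneous diagonalization of two semi-definite matrices, *Quarterly of Applied Mathematics*, 19 (1961), 144–146.

[10] A. L. Wang and F. Kılınç-Karzan, On the tightness of SDP relaxations of QCQPs, arXiv:1911.09195 (2019).

[11] J. Zhou and Z. Deng, A low-dimensional SDP relaxation based spatial branch and bound method for nonconvex quadratic programs, *Journal of Industrial and Management Optimization*, 16 (2020).
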